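# Learning Polyhedra with a Euclidean Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an intersection of $k$ halfspaces is hard in general, and the standard remedy is a margin assumption. Existing guarantees ask each negative example to violate a single constraint by $\gamma$. Then $\tilde O(k/\gamma^2)$ samples suffice in any dimension, and learning takes polynomial time when $\gamma$ is constant. We study the geometric version of this assumption, in which negative examples lie at Euclidean distance $\gamma$ from the polyhedron. The two assumptions are known to be related for polyhedra that contain a large ball, but the general case has remained open. We show that they differ both statistically and computationally. First, the dimension-free sample complexity under a Euclidean margin is $k^{2\pm o(1)}/\gamma^2$. Second, learning takes time $\mathrm{poly}(d)\exp(\tilde O(k/\gamma))$, and the exponent of $k$ is optimal for statistical query algorithms already at a margin of $k^{-o(1)}$. Finally, a fixed feature map of quasi-polynomial size gives every intersection of polynomial-weight halfspaces a Euclidean margin of $1/2$. Hence a constant Euclidean margin does not remove cryptographic hardness. The lower bounds come from a linear programming relaxation of the sum-check protocol.

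## 1 Introduction

This paper studies the problem of learning a polyhedron

$$P=\{x\in\mathbb R^d:\ \langle w_j,x\rangle\le\theta_j,\ j=1,\dots,k\},\qquad \|w_j\|=1,\tag{1}$$

from examples in the unit ball, labelled positive inside $P$ and negative outside. Without further assumptions, the sample complexity grows with $d$, and efficient learning would break lattice-based cryptosystems (Klivans & Sherstov, 2009). It is therefore common to assume a margin. For $k=1$ there is one natural way to do so. For $k>1$ there are two: every negative example $x$ may be required to satisfy either

$$\underbrace{\max_j\ \big(\langle w_j,x\rangle-\theta_j\big)\ge\gamma}_{\text{facet margin}}\qquad\text{or}\qquad\underbrace{\operatorname{dist}(x,P)\ge\gamma}_{\text{Euclidean margin}}.\tag{2}$$

Learning algorithms have been analyzed under the facet margin. The Euclidean margin is weaker, and it depends only on the set $P$, not on the inequalities that describe it. It says that no perturbation shorter than $\gamma$ turns a rejected input into an accepted one. It is the relevant condition when $P$ is a feasible region, or when only rejected agents have a reason to move, as in strategic classification (Hardt et al., 2016).

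Gottlieb et al. (2022) distinguished the two geometries, using the term *envelope* for the Euclidean one. They showed that an envelope of width $\gamma$ yields a facet margin of order $\gamma^2$ when $P$ contains a ball of radius $\gamma$ centred in the unit ball. Some such condition is needed. The point $(-1/2,0)$ is at distance $1/2$ from the wedge $|x_2|\le\epsilon x_1$, yet it violates each constraint by less than $\epsilon$.

This leaves two questions about general polyhedra. How many samples does a Euclidean margin require when the dimension is unbounded? Does a constant Euclidean margin allow efficient learning? We answer both (Table 1). Our contributions are:

- **Sample complexity.** We prove a dimension-free upper bound of $O(k^2/\gamma^2+k^2\log k)$ with no condition on the shape of $P$ (Theorem 4.1). We show that $\Omega(k^2)$ samples are needed at $\gamma=1/2$ (Proposition 4.1), and that $k^{2-o(1)}/\gamma^2$ are needed at every margin (Theorem 4.2).
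- **Time complexity.** We give a learner that runs in time $\mathrm{poly}(d)\exp(\tilde O(k/\gamma))$ (Theorem 5.1). Statistical query learners of cost $\mathrm{poly}(d)f(k)$ need $f(k)\ge\exp(k^{1-o(1)})$ at a margin of $k^{-o(1)}$, and $f(k)\ge\exp(k^{1/2-o(1)})$ at margin $1/2$ (Theorem 5.2).
- **Creating a Euclidean margin.** We construct a feature map, independent of the target, under which every intersection of bounded-weight halfspaces has Euclidean margin $1/2$ (Theorem 5.3). This transfers known hardness results to constant margin.

**Table 1:** The two margins at constant accuracy. Factors polynomial in $d$ are omitted, and time lower bounds are for statistical queries.

| | Facet margin | Euclidean margin (this paper) |
|---|---|---|
| Samples | $\tilde O(k/\gamma^2)$ | $k^{2\pm o(1)}/\gamma^2$ |
| Time, suitable $\gamma=k^{-o(1)}$ | at most $\exp(k^{o(1)})$ | $\exp(k^{1\pm o(1)})$ |
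| Time, $\gamma=1/2$ | $\mathrm{poly}(k)$ | between $\exp(k^{1/2-o(1)})$ and $\exp(O(k))$ |

## 2 Related Works

Margin-based learning of polyhedra goes back to Arriaga & Vempala (2006), who used random projections. Klivans & Servedio (2008) combined projections with polynomial threshold functions. Gottlieb et al. (2022) obtained $\tilde O(k/\gamma^2)$ samples and an algorithm that is polynomial in $k$ at constant margin. Fefferman et al. (2016) proved a similar capacity bound for maxima and minima of linear functions. Chubanov (2023) studied polyhedra in Hilbert spaces, and Patel & Vempala (2026) gave improved running times. These analyses work with margins measured against individual halfspaces. We know of no earlier dimension-free bound that is polynomial in $k$ under a Euclidean margin alone.

Klivans & Sherstov (2007; 2009) and Tiegel (2024) proved statistical query and cryptographic lower bounds for intersections of halfspaces. Their instances necessarily have vanishing facet margin. Our instances have a large Euclidean margin.

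Our proofs draw on several known ideas. The upper bound factors a hypothesis into an isometry and a $k$-dimensional shape, following Maurer & Pontil (2010). It discretizes the shape after a change of basis, an idea that Rothvoß (2013) used for extended formulations. Proposition 4.1 is close to a construction of Hrubeš & Talebanfard (2023) for separating subsets of the cube. The other lower bounds apply the decoding relaxation of Feldman et al. (2005) to tensor Reed–Solomon codes. We combine it with the sum-check protocol (Lund et al., 1992), applied to inner products as by Aaronson & Wigderson (2009), and with conditioning in the style of Sherali & Adams (1990).

## 3 Preliminaries

A *$k$-polyhedron* is an intersection of at most $k$ closed halfspaces. Examples are drawn independently from a distribution that satisfies two assumptions.

**Assumption 3.1** (Bounded inputs). *All examples lie in the unit ball of $\mathbb R^d$.*

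**Assumption 3.2** (Euclidean margin). *For a margin $\gamma\in(0,1/2]$ and a tolerance $\tau\in[0,1]$, there is a $k$-polyhedron $P$ such that positive examples satisfy $\operatorname{dist}(x,P)\le\tau$ and negative examples satisfy $\operatorname{dist}(x,P)\ge\tau+\gamma$.*

The case $\tau=0$ is (2). A positive tolerance models inputs that may move by $\tau$ before they are classified. Our upper bounds hold for every $\tau$, and our lower bounds hold already for $\tau=0$.

Positive examples may lie on the boundary of $P$. If they were instead at depth $\gamma$ inside $P$, shifting each constraint inward would produce a facet margin.

**Definition 3.1** (Margin dimension). *$V_\tau(k,\gamma)$ is the supremum, over all $d$, of the size of a subset of the unit ball on which every labelling satisfies Assumption 3.2.*

This is the VC dimension of a partial concept class, and it determines the sample complexity of the best learner, proper or not.

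**Proposition 3.1** (Sample complexity; Alon et al., 2021). *For a partial concept class of VC dimension $V\ge2$, realizable learning to error $\varepsilon\le1/100$ with probability $2/3$ has sample complexity $\Theta(V/\varepsilon)$.*

A statistical query (SQ) learner receives expectations of $[-1,1]$-valued functions of a labelled example, each up to an additive error of its choice. Its *cost* is the larger of the number of queries and the inverse of the smallest error. We always require SQ learners to reach error $1/4$ with probability $2/3$.

**Proposition 3.2** (Parities; Blum et al., 1994; Kearns, 1998). *Every SQ learner for parities under the uniform distribution on $\{0,1\}^N$ has cost $2^{\Omega(N)}$.*

**The local cone.** Our lower bounds share one polyhedral cone. Fix a power of two $q$, a set $I\subset\mathbb F_q$ of size $h\ge2$, a number of variables $m$, and a degree $\Delta$ with $h-1\le\Delta<q$. Let $\mathcal F$ be the set of $m$-variate polynomials over $\mathbb F_q$ of degree at most $\Delta$ in each variable. We write

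$$n=q^m,\qquad \ell=h^m,\qquad \kappa=(1-\Delta/q)^m,\qquad T=m(q+1)^mq^{\Delta+1}.\tag{3}$$

Let $\Gamma=\mathbb F_q\cup\{*\}$. Setting a variable to $*$ means summing it over $I$. This defines $F(v)$ for all $v\in\Gamma^m$; for example, $F(*,\dots,*)=\sum_{v\in I^m}F(v)$.

A *line* $L\subset\Gamma^m$ in direction $j$ is obtained by fixing every coordinate except the $j$th. The restriction $F|_L$ is a univariate polynomial of degree at most $\Delta$, and $F(v)=F|_L(v_j)$ for all $v\in L$.

**Definition 3.2** (Local cone). *The cone $\mathcal K$ has coordinates $y_0$, $y_{v,\sigma}$ and $y_{L,g}$. Here $v\in\Gamma^m$, $\sigma\in\mathbb F_q$, $L$ is a line, and $g$ is a univariate polynomial of degree at most $\Delta$. Its constraints are*

$$y_{L,g}\ge0,\qquad \sum_\sigma y_{v,\sigma}=y_0,\qquad y_{v,\sigma}=\sum_{g:\,g(v_j)=\sigma}y_{L,g}\quad(L\ni v\text{ in direction }j).$$

The cone has $O(T)$ coordinates and is cut out by $O(T)$ halfspaces. Each $F\in\mathcal F$ gives a point $y(F)\in\mathcal K$ with

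$$y_0=1,\qquad y_{v,\sigma}=\mathbf 1[F(v)=\sigma],\qquad y_{L,g}=\mathbf 1[F|_L=g].$$

We measure the disagreement of $y\in\mathcal K$ with $F$ at position $v$ by $e_F(y,v)=y_0-y_{v,F(v)}$.

**Lemma 3.1** (Error spreading). *For all $y\in\mathcal K$, $F\in\mathcal F$ and $v\in\Gamma^m$,*

$$\frac1n\sum_{z\in\mathbb F_q^m}e_F(y,z)\ \ge\ \kappa\,e_F(y,v).$$

This is the usual distance argument for product codes, applied to fractional points. An error at one position is negligible in Euclidean norm. Inside $\mathcal K$, it forces an error on average over all positions, which is not negligible.

## 4 Sample Complexity

### 4.1 Upper bound

The distance to $P$ is not a continuous function of the parameters in (1), as the wedge shows when $\epsilon\to0$. Covering the normal vectors therefore fails. However, a polytope can be rounded safely once it is in John's position.

**Lemma 4.1** (Shape cover). *There is a family $\mathcal N$ of compact subsets of $\mathbb R^k$ with $\log|\mathcal N|=O(k^2\log(2k/\gamma))$ and the following property. For every $k$-polyhedron $P_0\subset\mathbb R^k$, the set $P_0\cap[-2,2]^k$ is either empty or within Hausdorff distance $\gamma/4$ of a member of $\mathcal N$.*

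**Theorem 4.1** (Dimension-free upper bound). *For all $k$, $\gamma$ and $\tau$,*

$$V_\tau(k,\gamma)=O\big(k^2/\gamma^2+k^2\log k\big).$$

The second term pays for the shape of the polyhedron. The first pays for its orientation in $\mathbb R^d$.

### 4.2 Lower bounds

**Constant margin.** A quadratic lower bound needs only the choice of shape.

**Proposition 4.1** (Quadratic lower bound). $V_0(k,1/2)\ge\lfloor k/2\rfloor^2$.

**Arbitrary margin.** Lemma 4.1 shows that the shape carries only $O(k^2\log(2k/\gamma))$ bits. One might therefore expect the true rate to be $\tilde O(k^2+k/\gamma^2)$. The next theorem shows that $k^2$ and $1/\gamma^2$ multiply.

**Theorem 4.2** (Joint lower bound). *There are constants $C$ and $k_0$ such that, for all $k\ge k_0$ and $\gamma\in(0,1/2]$,*

$$V_0(k,\gamma)\ \ge\ k^{2-C/\log\log k}\big/\gamma^2 .$$

The construction maps about $k/\gamma^2$ orthogonal directions to random codewords, each carrying about $k$ labels. All codewords share a single copy of $\mathcal K$. By Lemma 3.1, a point of the polyhedron cannot misreport one label without moving far from the corresponding codeword.

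Together with Proposition 3.1, Theorems 4.1 and 4.2 show that the optimal sample complexity is $k^{2\pm o(1)}/(\gamma^2\varepsilon)$.

## 5 Time Complexity

### 5.1 Upper bound

A Euclidean margin implies a facet margin for an approximating polyhedron with exponentially many facets. A soft maximum over these facets gives a linear separator in a kernel space.

**Theorem 5.1** (Kernel Perceptron). *Under Assumptions 3.1 and 3.2, the Perceptron with kernel $\exp(\nu\langle x,x'\rangle)$, for a suitable $\nu=\nu(k,\gamma)$, makes at most $\exp(O(k\log(1/\gamma)/\gamma))$ mistakes. Under a facet margin, a suitable $\nu$ gives $(3k)^{O(1/\gamma)}$ mistakes.*

The online-to-batch conversion (Littlestone, 1989) gives a learner with running time $\mathrm{poly}(d,1/\varepsilon)\exp(\tilde O(k/\gamma))$. Large-margin linear separators can also be learned with statistical queries (Feldman et al., 2017), so this approach is subject to the lower bounds below.

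### 5.2 Lower bounds

**Lifting.** Let $\Omega$ and $\Sigma$ be finite sets, and fix maps $\pi_z:\Omega\to\Sigma$ for $z\in\mathbb F_q^m$. We encode $a\in\Omega$ by the vector $\psi(a)=(\mathbf 1[\pi_z(a)=s])_{z,s}$, which has norm $\sqrt n$.

**Definition 5.1** (Checkable function). *A function $f:\Omega\to\{0,1\}$ is checkable if there are a position $v\in\Gamma^m$, maps $\phi_z:\Sigma\to\mathbb F_q$, and polynomials $F_a\in\mathcal F$ such that*

$$F_a(v)=f(a)\quad\text{and}\quad F_a(z)=\phi_z(\pi_z(a))\qquad\text{for all }a\in\Omega,\ z\in\mathbb F_q^m .$$

**Lemma 5.1** (Margin lifting). *Let $f_1,\dots,f_r$ be checkable, with polynomials $F^i_a$. Call $a$ positive if $\sum_iw_{ji}f_i(a)\le\theta_j$ for $j=1,\dots,t$, and negative otherwise. Assume that the weights and thresholds are integers and that $\sum_i|w_{ji}|\le W$ for each $j$, where $W\ge1$.*

*Then there are vectors $\omega(a)$ and a polyhedron $R$, with $O(rT+(r+t)n|\Sigma|)$ coordinates and halfspaces, such that:*

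1. *If $a$ is positive, then $(\psi(a),\omega(a))\in R$.*
2. *If $a$ is negative, then every $(\xi,\omega')\in R$ satisfies $\|\xi-\psi(a)\|\ge\eta\sqrt n$, where*
$$\eta=\max\{\kappa/W,\ 1-W(1-\kappa)\}.$$
3. *Each coordinate of $\omega(a)$ is a $\{0,1\}$-valued function of $(F^i_a,\pi_z(a))$ for a single pair $(i,z)$. It does not depend on the weights or thresholds.*

**Statistical queries.** The sum-check protocol shows that every parity of $a$ is checkable from the low-degree extension of $a$. One encoding thus serves exponentially many uncorrelated targets.

**Theorem 5.2** (SQ lower bound). *Consider SQ learners under Assumptions 3.1 and 3.2 with $\tau=0$ whose cost is at most $d^{O(1)}f(k)$.*

1. *There is a sequence $\gamma_k=k^{-o(1)}$ such that learning at margin $\gamma_k$ requires $f(k)\ge\exp(k^{1-o(1)})$.*
2. *Learning at margin $1/2$ requires $f(k)\ge\exp(k^{1/2-o(1)})$.*

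*If $0<\tau\le\gamma/4$, the same lower bounds hold for the cost of every SQ learner, already in dimension $d\le k$.*

At margin $\gamma_k$, Theorem 5.1 gives $\exp(k^{1+o(1)})$, so the exponent in the first part is optimal. Under a facet margin of the same size, Theorem 5.1 gives $\exp(k^{o(1)})$.

**Creating a margin.** For $\tau=0$, Theorem 5.2 uses a dimension much larger than $k$. The next result has $d\le k$ and applies to all algorithms.

**Theorem 5.3** (Universal margin map). *For all sufficiently large $p$ and all $t,W\ge1$, there are*

$$d\le k\le t\,(W\log p)^{O(\log p/\log\log p)}$$

*and a map $\Phi$ from $\{0,1\}^p$ to the unit ball of $\mathbb R^d$, computable in time $\mathrm{poly}(k)$, with the following property. Label $\{0,1\}^p$ by any intersection of $t$ halfspaces whose weight vectors are integral and have $\ell_1$-norm at most $W$. Then the images under $\Phi$ satisfy Assumption 3.2 with $\tau=0$ and $\gamma=1/2$.*

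**Corollary 5.1** (Hardness at constant margin). *Let $\tau=0$, $\gamma=1/2$ and $d\le k$.*

1. *Every SQ learner has cost at least $\exp(\exp(\Omega(\sqrt{\log k})))$.*
2. *A polynomial-time learner would learn intersections of polynomially many polynomial-weight halfspaces, and hence CNF formulas, in quasi-polynomial time under every distribution. It would learn CNF formulas of polylogarithmic width in polynomial time.*

Klivans & Sherstov (2009) showed that a learner for such intersections can decrypt Regev's lattice-based cryptosystems. A polynomial-time learner at Euclidean margin $1/2$ would therefore break them in quasi-polynomial time.

## 6 Conclusions

We studied the learning of polyhedra when the margin is measured by Euclidean distance. This assumption removes the dimension from the sample complexity, but it costs nearly a factor of $k$ more than the facet margin. Computationally, the gap is much larger. The dependence on $k$ becomes exponential for statistical query learners, and a fixed feature map creates a constant margin for classes that are believed to be hard. Both effects arise because many constraints, each barely violated, can together certify that a point is far from the polyhedron.

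## A Appendix - proofs

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The unit ball is $\mathbb B$, and $\mathbf e_u$ is a standard basis vector. We write $\mathbb E_z$ for the average over $z\in\mathbb F_q^m$. A linear equation counts as two halfspaces.

For $a:I^m\to\mathbb F_q$, the *low-degree extension* $\hat a$ is the unique polynomial of degree at most $h-1$ in each variable that agrees with $a$ on $I^m$.

### A.2 Basic lemmas

We use four standard facts.

**Lemma A.1** (John's theorem). *Every $j$-dimensional compact convex set is an injective affine image of a convex set $K'$ with $\mathbb B\subset K'\subset j\mathbb B\subset\mathbb R^j$.*

**Lemma A.2** (Sauer–Shelah). *A family of more than $\sum_{i\le V}\binom Ni$ labellings of $N$ points shatters a set of more than $V$ points.*

**Lemma A.3** (Vector contraction; Maurer, 2016). *Let $g:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz, and let $\mathcal U$ be a class of $\mathbb R^k$-valued maps. With independent uniform signs $\epsilon_i$ and $\epsilon_{ij}$,*

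$$\mathbb E\sup_{u\in\mathcal U}\sum_i\epsilon_i\,g(u(x_i))\le\sqrt2\ \mathbb E\sup_{u\in\mathcal U}\sum_{i,j}\epsilon_{ij}\,u_j(x_i).$$

**Lemma A.4** (Perceptron bound). *Suppose that all examples in a Hilbert space have norm at most $A$, and that a vector of norm at most $A'$ separates them with functional margin $\mu$. Then the Perceptron makes at most $(AA'/\mu)^2$ mistakes.*

We now prove that errors spread inside the local cone.

*Proof of Lemma 3.1.* Let $L$ be the line through $v$ in direction $j$, and set $\mu=\sum_{g\ne F|_L}y_{L,g}$. For every $v'\in L$, the constraints of $\mathcal K$ give

$$e_F(y,v')=\sum_{g:\ g(v'_j)\ne F|_L(v'_j)}y_{L,g}.$$

In particular, $e_F(y,v)\le\mu$. Each $g\ne F|_L$ differs from $F|_L$ on at least $q-\Delta$ elements of $\mathbb F_q$. Hence

$$\frac1q\sum_{v'\in L:\ v'_j\in\mathbb F_q}e_F(y,v')\ \ge\ (1-\Delta/q)\,\mu\ \ge\ (1-\Delta/q)\,e_F(y,v).$$

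Apply this inequality for $j=1,\dots,m$ in turn. Each step replaces one coordinate of $v$ by a uniform element of $\mathbb F_q$. ∎

### A.3 Sample complexity proof details

We first cover the shapes.

*Proof of Lemma 4.1.* Let $K=P_0\cap[-2,2]^k$ be nonempty, of dimension $j$. By Lemma A.1,

$$K=c+AK',\qquad \mathbb B\subset K'\subset k\mathbb B\subset\mathbb R^j.$$

If $j=0$, only $c$ is present. Since $c+A\mathbb B$ lies in the cube, $\|c\|$ and $\|A\|$ are at most $2\sqrt k$.

Pull back the at most $3k$ inequalities of $K$ and normalize them. Because $K'\supset\mathbb B$, we obtain

$$K'=\{y:G(y)\le1\},\qquad G(y)=\max_{i\le3k}\langle u_i,y\rangle,\qquad\|u_i\|\le1.$$

Because $K'\subset k\mathbb B$, we have $G(y)\ge\|y\|/k$.

Let $\zeta=\gamma/(28k^{3/2})$. Round each entry of $c$, $A$ and the $u_i$ to a multiple of $\zeta/k^2$, and mark the rounded objects with a tilde. Each of them moves by at most $\zeta/k$ in norm. Thus $|\tilde G-G|\le\zeta G$, and the set $\tilde K'=\{\tilde G\le1\}$ satisfies

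$$(1+\zeta)^{-1}K'\subset\tilde K'\subset(1-\zeta)^{-1}K'\subset2k\mathbb B .$$

The Hausdorff distance between $K'$ and $\tilde K'$ is therefore at most $2\zeta k$. The Hausdorff distance between $K$ and $\tilde c+\tilde A\tilde K'$ is at most

$$\zeta/k+2\sqrt k\cdot2\zeta k+(\zeta/k)\cdot2k\ \le\ 7\zeta k^{3/2}=\gamma/4 .$$

The rounded set is described by $j$ and $O(k^2)$ numbers, each taking $(2k/\gamma)^{O(1)}$ values. ∎

We next combine this cover with a bound on the isometries.

*Proof of Theorem 4.1.* Suppose that every labelling of $x_1,\dots,x_N$ satisfies Assumption 3.2. Padding with zero coordinates, we may assume $d\ge k$.

Take a labelling with at least one positive point, and let $P$ realize it. Choose a linear isometry $U:\mathbb R^k\to\mathbb R^d$ whose range contains the normals of $P$. Then

$$\operatorname{dist}(x,P)=\operatorname{dist}(U^\top x,P_0)$$

for a $k$-polyhedron $P_0\subset\mathbb R^k$. For a positive $x_i$, the point of $P_0$ nearest to $U^\top x_i$ has norm at most $1+\tau\le2$. Replacing $P_0$ by $P_0\cap[-2,2]^k$ thus preserves the distances of positive points, and it cannot decrease those of negative points. By Lemma 4.1, some $\tilde K\in\mathcal N$ satisfies

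$$\operatorname{dist}(U^\top x_i,\tilde K)\ \begin{cases}\le\tau+\gamma/4&\text{if }x_i\text{ is positive},\\ \ge\tau+3\gamma/4&\text{if }x_i\text{ is negative}.\end{cases}\tag{4}$$

If $N<4\log_2|\mathcal N|+4$, the theorem follows from $\log(1/\gamma)\le1/\gamma^2$. Otherwise, a single $\tilde K$ serves at least $2^{N-1}/|\mathcal N|\ge2^{3N/4}$ labellings. Since $\sum_{i\le N/8}\binom Ni\le2^{0.55N}$, Lemma A.2 gives a set $J$ of at least $N/8$ indices that these labellings shatter.

Let $g=\operatorname{dist}(\cdot,\tilde K)-\tau-\gamma/2$. By (4) and Lemma A.3,

$$\frac{\gamma|J|}4\le\mathbb E\sup_U\sum_{i\in J}\epsilon_i\,g(U^\top x_i)\le\sqrt2\sum_{j=1}^k\mathbb E\Big\|\sum_{i\in J}\epsilon_{ij}x_i\Big\|\le k\sqrt{2|J|}.$$

Hence $|J|\le32k^2/\gamma^2$ and $N\le256k^2/\gamma^2$. ∎

We turn to the lower bounds. Both use the points $x_{uv}=(\mathbf e_u,\mathbf e_v)/\sqrt2$.

*Proof of Proposition 4.1.* Let $u$ and $v$ range over $1,\dots,\lfloor k/2\rfloor$, and let $E$ be any set of pairs, to be labelled positive. Let $P$ consist of the points $(\lambda,\mu)/\sqrt2$ such that

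$$\mu_v\ge0\ \text{ for all }v,\qquad\lambda_u+\sum_{v:\,(u,v)\notin E}\mu_v\le1\ \text{ for all }u .$$

This is a $k$-polyhedron, and it contains $x_{uv}$ for $(u,v)\in E$. If $(u,v)\notin E$, then $\lambda_u+\mu_v\le1$ on $P$, whereas this sum equals $2$ at $x_{uv}$. Thus $\operatorname{dist}(x_{uv},P)\ge1/2$. ∎

*Proof of Theorem 4.2.*

**Parameters.** Let $h$ be the power of two in $(\frac12\sqrt{\log k},\sqrt{\log k}]$, and set $q=2h$ and $\Delta=h-1$. Then $\kappa\ge2^{-m}$ and $n=2^m\ell$. The polyhedron below uses at most $C_0T$ halfspaces, for an absolute constant $C_0$. Let $m$ be the largest integer with $C_0T\le k$.

Since $h^m\le k$, we have $m=O(\log k/\log\log k)$. Moreover, $(q+1)^m\le3^m\ell$ and $q^h=\exp(O(\sqrt{\log k}\,\log\log k))$. The maximality of $m$ now gives

$$2^m=k^{O(1/\log\log k)},\qquad\ell\ge k^{1-O(1/\log\log k)}.\tag{5}$$

Let $s=4^{-m}/(9\gamma^2)$. If $s<4(1+\ln n)$, then $\gamma^{-2}=k^{O(1/\log\log k)}$, and Proposition 4.1 proves the claim. We therefore assume $s\ge4(1+\ln n)$ and set $M=\lfloor ns/4\rfloor\ge ns/8$.

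**Random codewords.** Draw $F_1,\dots,F_M$ independently and uniformly from $\mathcal F$. Fix $A\subset\mathbb F_q$ of size $q/2$. For $u\le M$ and $v\in I^m$, label $x_{uv}$ positive if $F_u(v)\in A$. By interpolation, the values of $F_u$ on $I^m$ are independent and uniform. The labelling of these $M\ell$ points is therefore uniform.

Define

$$\rho_{uu'}=\mathbb E_z\mathbf 1[F_u(z)=F_{u'}(z)]-1/q .$$

Since $\mathcal F$ contains all affine functions, the values of $F_{u'}$ on $\mathbb F_q^m$ are pairwise independent and uniform. Given $F_u$, the variables $\rho_{uu'}^2$ for $u'\ne u$ are thus independent, lie in $[0,1]$, and have mean at most $1/n$. Using $e^x\le1+2x$ on $[0,1]$, we get

$$\mathbb E\exp\Big(\sum_{u'\ne u}\rho_{uu'}^2\Big)\le e^{2M/n}.$$

By Markov's inequality and a union bound, with probability at least $1/2$,

$$\sum_{u'=1}^M\rho_{uu'}^2\ \le\ 1+\frac{2M}n+\ln(2M)\ \le\ s\qquad\text{for all }u.\tag{6}$$

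The last step uses $2M/n\le s/2$, $\ln(2M)\le\ln n+s/4$ and $1+\ln n\le s/4$.

**The polyhedron.** Assume (6). Let $\bar y$ be the mean of $y(F)$ over $F\in\mathcal F$, and define the affine map

$$Y(\lambda)=\bar y+\sum_{u=1}^M\lambda_u\big(y(F_u)-\bar y\big).$$

Note that $Y(\lambda)_0=1$ and $Y(\mathbf e_u)=y(F_u)$. Let $P$ consist of the points $(\lambda,\mu)/\sqrt2$ such that

$$Y(\lambda)\in\mathcal K,\qquad\mu_v\le\sum_{\sigma\in A}Y(\lambda)_{v,\sigma}\quad\text{for all }v\in I^m .$$

This polyhedron uses $O(T)$ halfspaces, regardless of $M$, and it contains every positive $x_{uv}$.

Let $x_{uv}$ be negative. Take $(\lambda,\mu)/\sqrt2\in P$, and let $\delta=\|(\lambda,\mu)-(\mathbf e_u,\mathbf e_v)\|$. Since $F_u(v)\notin A$,

$$e_{F_u}(Y(\lambda),v)\ge\sum_{\sigma\in A}Y(\lambda)_{v,\sigma}\ge\mu_v\ge1-\delta .$$

On the other hand, $\bar y_{z,\sigma}=1/q$ for $z\in\mathbb F_q^m$. By (6) and the Cauchy–Schwarz inequality,

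$$\mathbb E_z\,e_{F_u}(Y(\lambda),z)=\sum_{u'}(\mathbf e_u-\lambda)_{u'}\,\rho_{uu'}\le\delta\sqrt s .$$

Lemma 3.1 gives $\kappa(1-\delta)\le\delta\sqrt s$. Since $\kappa\le1\le\sqrt s$, we get $\delta\ge\kappa/(2\sqrt s)$. Hence

$$\operatorname{dist}(x_{uv},P)\ge\frac{2^{-m}}{3\sqrt s}=\gamma .$$

**Counting.** The labelling is uniform, and (6) has probability at least $1/2$. At least $2^{M\ell-1}$ labellings therefore satisfy Assumption 3.2. By Lemma A.2, they shatter at least $(M\ell-1)/2\ge M\ell/4$ points. Thus

$$V_0(k,\gamma)\ge\frac{n\ell s}{32}=\frac{2^{-m}\ell^2}{288\,\gamma^2},$$

and (5) completes the proof. ∎

### A.4 Time complexity proof details

We begin with the mistake bound.

*Proof of Theorem 5.1.* Let $E$ be the span of the normals of $P$, let $\Pi$ be the orthogonal projection onto $E$, and let $K=P\cap E\cap2\mathbb B$. If $K$ is empty or $E=\{0\}$, all labels agree and a constant function separates them. Otherwise, as in the proof of Theorem 4.1, $\operatorname{dist}(\Pi x,K)$ is at most $\tau$ on positive examples and at least $\tau+\gamma$ on negative ones.

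Let $\mathcal W$ be a $(\gamma/6)$-net of the unit sphere of $E$, of size at most $t=(13/\gamma)^k$. For $w\in\mathcal W$, set

$$\theta_w=\tau+\max_{y\in K}\langle w,y\rangle\ge-2 .$$

A positive example satisfies $\langle w,x\rangle\le\theta_w$ for all $w\in\mathcal W$. For a negative example, some unit vector $w^\star\in E$ satisfies $\langle w^\star,\Pi x-y\rangle\ge\tau+\gamma$ for all $y\in K$. Since $\|\Pi x-y\|\le3$, the nearest net point $w$ satisfies $\langle w,x\rangle\ge\theta_w+\gamma/2$.

Take $\nu=2\ln(3t)/\gamma$ and

$$G(x)=2t-\sum_{w\in\mathcal W}\exp\big(\nu(\langle w,x\rangle-\theta_w)\big).$$

Then $G\ge t$ on positive examples and $G\le-t$ on negative ones.

In the kernel space, the constant $1$ has norm $1$, and $\exp(\nu\langle w,\cdot\rangle)$ has norm $e^{\nu/2}$. So $G$ has norm at most $3te^{5\nu/2}$, and examples have norm at most $e^{\nu/2}$. By Lemma A.4, the number of mistakes is at most

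$$9e^{6\nu}=9(3t)^{12/\gamma}.$$

Under a facet margin, use the $t=k$ original constraints in place of the net. Their thresholds are at least $-1$ whenever a positive example exists. ∎

We now prove the lifting lemma. Its auxiliary variables describe a fractional input conditioned on the value of each $f_i$.

*Proof of Lemma 5.1.* Let $v^i$ and $\phi^i_z$ be the position and maps of $f_i$. The variables of $R$ are $\xi=(\xi_{z,s})$ and, for each $i\le r$ and $b\in\{0,1\}$, vectors $\xi^{ib}=(\xi^{ib}_{z,s})\ge0$ and $y^{ib}\in\mathcal K$. For all indices, with $z\in\mathbb F_q^m$, we impose

$$\xi=\xi^{i0}+\xi^{i1},\qquad\sum_s\xi_{z,s}=1,\tag{7}$$

$$y^{ib}_{z,\sigma}=\sum_{s:\,\phi^i_z(s)=\sigma}\xi^{ib}_{z,s},\qquad y^{ib}_{v^i,b}=y^{ib}_0,\tag{8}$$

$$\sum_iw_{ji}\,\xi^{i1}_{z,s}\le\theta_j\,\xi_{z,s}.\tag{9}$$

The numbers of variables and constraints are as claimed. Let $\omega(a)$ consist of

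$$\xi^{ib}=\mathbf 1[f_i(a)=b]\,\psi(a),\qquad y^{ib}=\mathbf 1[f_i(a)=b]\,y(F^i_a).$$

With $\xi=\psi(a)$, constraints (7) and (8) hold by Definition 5.1. Constraint (9) holds when $a$ is positive. This proves the first and third claims.

For the second claim, let $a$ be negative and take any point of $R$. Write $s_z=\pi_z(a)$ and $b_i=1-f_i(a)$, and define

$$\alpha=\mathbb E_z\,\xi_{z,s_z},\qquad\alpha_i=\mathbb E_z\,\xi^{ib_i}_{z,s_z},\qquad\beta_i=y^{ib_i}_0 .$$

By (7) and (8), $\beta_i=\sum_s\xi^{ib_i}_{z,s}\le1$ for every $z$.

We apply Lemma 3.1 to $y^{ib_i}$ and $F^i_a$. By (8), the error at $v^i$ equals $\beta_i$, and the error at $z$ is at most $\beta_i-\xi^{ib_i}_{z,s_z}$. Therefore $\beta_i-\alpha_i\ge\kappa\beta_i$. Since $\xi\ge\xi^{ib_i}$, summing over $s\ne s_z$ and averaging over $z$ gives $1-\alpha\ge\beta_i-\alpha_i$. Thus

$$\alpha_i\le1-\kappa,\qquad\kappa\beta_i\le1-\alpha.\tag{10}$$

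As $a$ is negative and the coefficients are integers, some $j$ satisfies $\sum_iw_{ji}f_i(a)\ge\theta_j+1$. Multiplying by $\xi_{z,s}$ and subtracting (9), we get

$$\xi_{z,s}\le\sum_iw_{ji}\big(f_i(a)\,\xi_{z,s}-\xi^{i1}_{z,s}\big)\le\sum_i|w_{ji}|\,\xi^{ib_i}_{z,s}.\tag{11}$$

The second step holds because the bracket equals $\xi^{i0}_{z,s}$ when $f_i(a)=1$, and $-\xi^{i1}_{z,s}$ when $f_i(a)=0$.

We combine (10) and (11) in two ways. Taking $s=s_z$ and averaging over $z$ gives $\alpha\le W(1-\kappa)$. Summing over $s$ for a fixed $z$ gives $1\le\sum_i|w_{ji}|\beta_i\le W(1-\alpha)/\kappa$. Hence $1-\alpha\ge\eta$, and

$$\|\xi-\psi(a)\|\ge\frac{\langle\psi(a),\psi(a)-\xi\rangle}{\sqrt n}=(1-\alpha)\sqrt n\ge\eta\sqrt n .\qquad∎$$

The next lemma turns a lift into a learning problem.

**Lemma A.5** (From lifts to examples). *In the setting of Lemma 5.1, suppose that $R$ has at most $k$ halfspaces, and let $\gamma\le\min\{\eta/\sqrt2,\,1/2\}$.*

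1. *Suppose $\omega(a)=\Lambda\chi(a)$ for all $a$, where $\Lambda$ is linear and $\|\chi(a)\|\le1/\sqrt2$. Then the points $\Phi(a)=(\psi(a)/\sqrt{2n},\,\chi(a))$ satisfy Assumptions 3.1 and 3.2 with $\tau=0$.*
2. *The points $\Phi(a)=(\psi(a)/\sqrt n,\,0)$, in the dimension of $R$, satisfy both assumptions for every $0<\tau\le\gamma/4$.*

*Proof.* For the first part, take $P=\{(x,x'):(\sqrt{2n}\,x,\Lambda x')\in R\}$. It contains the positive points. The first block of coordinates alone puts the negative points at distance at least $\eta/\sqrt2$.

For the second part, take $P=\{(x,x'):(\sqrt n\,x,\,x'/\epsilon)\in R\}$, where $\epsilon>0$ satisfies $\epsilon\max_a\|\omega(a)\|\le\tau$. Positive points are within $\tau$ of $P$. Negative points are at distance at least $\eta\ge\sqrt2\,\gamma\ge\tau+\gamma$. ∎

*Proof of Theorem 5.2.*

**Encoding parities.** Let $\Delta=2h-2$ and $N=r\ell$. Split $a\in\Omega=\{0,1\}^N$ into $r$ blocks $a^i:I^m\to\{0,1\}$, and set

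$$\pi_z(a)=(\hat a^1(z),\dots,\hat a^r(z))\in\Sigma=\mathbb F_q^r .$$

Consider the parity with coefficient blocks $S^1,\dots,S^r$. Let

$$f_i(a)=\sum_{v\in I^m}S^i(v)\,a^i(v)\bmod2,\qquad F^i_a=\hat S^i\,\hat a^i\in\mathcal F .$$

The field has characteristic two, so $F^i_a(*,\dots,*)=f_i(a)$. Moreover, $F^i_a(z)=\hat S^i(z)\hat a^i(z)$ is a function of $\pi_z(a)$. Hence $f_i$ is checkable.

The parity is even exactly when $(f_1,\dots,f_r)$ differs from every odd-weight vector $o\in\{0,1\}^r$. Each such condition is the halfspace

$$\sum_i(2o_i-1)f_i\le\sum_io_i-1.$$

Lemma 5.1 applies with $t=2^{r-1}$ and $W=r$. The numbers of coordinates and halfspaces of $R$ are at most

$$C_1\,m\,(q+1)^m\,q^{2h+2r}\tag{12}$$

for an absolute constant $C_1\ge2$. Given $h$, $q$ and $r$, let $m$ be the largest integer for which (12) is at most $k$.

**Small margin.** Let $h$ be the power of two in $(\frac12\sqrt{\log k},\sqrt{\log k}]$, and set $r=h$ and $q=4h$. As in (5), $2^m=k^{o(1)}$ and $\ell=k^{1-o(1)}$. Also $\eta\ge\kappa/W\ge2^{-m}/r$. We take $\gamma_k=2^{-m}/(2r)=k^{-o(1)}$.

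**Constant margin.** Let $r=\lceil\log\log k\rceil$ and $h=\lceil\log k/(\log\log k)^2\rceil$. Let $q$ be the least power of two that is at least $8rh\log_2k$. Since $m\le\log_2k$,

$$W(1-\kappa)\le rm\Delta/q\le1/4 .$$

Thus $\eta\ge3/4$, and we may take $\gamma=1/2$. Here $q=h^{2+o(1)}$ and $q^{2h+2r}=k^{o(1)}$. The maximality of $m$ gives $(q+1)^m=k^{1-o(1)}$, so $\ell=h^m=k^{1/2-o(1)}$.

**Reduction.** For $\tau=0$, let $\chi(a)$ concatenate the one-hot encodings of $(a^i,\pi_z(a))$ over all pairs $(i,z)$, scaled to norm $1/\sqrt2$. By the third claim of Lemma 5.1, $\omega=\Lambda\chi$ for a linear map $\Lambda$. The map $\Lambda$ depends on the parity, but $\chi$ and $\psi$ do not.

The first part of Lemma A.5 therefore gives a single map $\Phi$, of dimension $d\le k2^\ell$, under which every parity has the required margin. Composing queries and hypotheses with $\Phi$ turns a learner for polyhedra into a learner for parities at the same cost. By Proposition 3.2,

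$$d^{O(1)}f(k)\ge2^{\Omega(r\ell)} .$$

In both parameter settings, $r\to\infty$ and $\log d=O(\ell)$. Hence $f(k)\ge2^{\Omega(r\ell)}$, which proves both parts.

For $0<\tau\le\gamma/4$, the second part of Lemma A.5 gives cost $2^{\Omega(r\ell)}$ in dimension at most $k$. ∎

In the last construction, the auxiliary variables do not depend on the target, so they can be included among the features.

*Proof of Theorem 5.3.* Let $h=\lceil\log p/\log\log p\rceil$, $m=\lceil\log p/\log h\rceil=O(h)$ and $\Delta=h-1$. Let $q$ be the least power of two that is at least $4Wmh$. Identify the $p$ input positions with distinct points $v^1,\dots,v^p\in I^m$, and extend $a\in\{0,1\}^p$ by zeros to $I^m$.

Set $\Sigma=\mathbb F_q$ and $\pi_z(a)=\hat a(z)$. Each coordinate function $f_i(a)=a_i$ is checkable, with $F^i_a=\hat a$ and position $v^i$. We may round the thresholds of the target down to integers. Lemma 5.1 then applies with $r=p$, and

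$$\eta\ge1-Wm\Delta/q\ge3/4 .$$

The numbers of coordinates and halfspaces of $R$ are at most

$$k=O\big(pT+(p+t)q^{m+1}\big)\le t\,(W\log p)^{O(h)} .$$

The vector $\omega(a)$ has at most $k$ entries in $\{0,1\}$ and does not depend on the target. Both $\psi(a)$ and $\omega(a)$ can be computed from $a$ in time $\mathrm{poly}(k)$ by interpolation. The first part of Lemma A.5, with $\chi=\omega/\sqrt{2k}$, completes the proof. ∎

*Proof of Corollary 5.1.* For the first part, we linearize quadratic constraints, as Klivans & Sherstov (2007) do. The parity of $a\in\{0,1\}^N$ on a set $S$ is even exactly when

$$\Big(\sum_{i\in S}a_i-j\Big)^2\ge1\qquad\text{for every odd }j\in\{1,\dots,N\} .$$

These are at most $N$ halfspaces in the $p=N^2$ monomials $a_ia_{i'}$, with $W\le3N^2$. Theorem 5.3 gives $d\le k\le\exp(O(\log^2N))$. For a given $k$, we may thus take $N=\exp(\Omega(\sqrt{\log k}))$, and Proposition 3.2 gives cost $2^{\Omega(N)}$.

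For the second part, run the learner on the examples $\Phi(a)$. If $t$ and $W$ are polynomial in $p$, then $k\le p^{O(\log p)}$. If $t$ is polynomial and $W$ is polylogarithmic in $p$, then $k$ is polynomial in $p$. A clause of width $W$ is a halfspace of weight $W$, which gives the statements about CNF formulas. ∎

## B Appendix - future works and limitations

**Remaining gaps.** At constant margin, our sample bounds differ by a factor of $\log k$. At small margin, they differ by $k^{O(1/\log\log k)}$, which comes from the rate and distance of the tensor code. For statistical queries, we determine the exponent of $k$ at a margin of $k^{-o(1)}$. At margin $1/2$, we only place it between $1/2$ and $1$.

**Limitations.** The learner behind Proposition 3.1 is not computationally efficient, and the learner of Theorem 5.1 is not sample-optimal. For polynomial weights, the reduction of Theorem 5.3 has quasi-polynomial size, so its cryptographic consequence assumes security against quasi-polynomial time. Whether a map of polynomial size exists remains open.
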